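\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sL}{\mathscr{L}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}

\begin{document}

\title{Twisted Particle Filters as Ratio Estimators:\\
A Short Proof of Unbiasedness and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ala-Luhtala, Whiteley, Heine and Pich\'e \cite{alaluhtala} proved that a
twisted particle filter estimates the marginal likelihood of a state-space
model without bias, for general resampling schemes and history-dependent
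twisting functions, and that one choice of these functions makes the estimate
exact. We give a shorter proof of both theorems in their full generality.
Written in terms of the weighted particle measure, each step of the filter is
a ratio estimator of the kind used in survey sampling. Its denominator cancels
against the sampling distribution, which gives unbiasedness. For the optimal
twisting function it also cancels against the numerator, which gives
exactness. Unbiasedness of the standard particle filter, previously an
ingredient of the proof, becomes a special case.
\end{abstract}

\begin{IEEEkeywords}
Twisted particle filter, marginal likelihood, ratio estimator, resampling,
unbiased estimation.
\end{IEEEkeywords}

\section{Introduction}

Particle Markov chain Monte Carlo \cite{andrieu} infers the parameters of a
state-space model by replacing its intractable marginal likelihood with the
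output of a particle filter. The method is valid because this output is
unbiased, and its efficiency depends on the variance. To reduce the variance,
Whiteley and Lee \cite{whiteley} introduced twisted particle filters, which
re-weight the transition law of the whole particle population. Ala-Luhtala
\emph{et al.} \cite{alaluhtala} extended the construction to general
resampling schemes and to twisting functions that depend on the past. Their
main result, \cite[Theorem~1]{alaluhtala}, says that their algorithm samples
from the twisted law and returns an unbiased estimate. Its companion,
\cite[Theorem~2]{alaluhtala}, gives twisting functions for which the variance
is zero.

Both papers obtain unbiasedness by comparing two filters. The standard filter
is first shown, or quoted, to be unbiased. The Radon--Nikodym derivatives of
its transitions with respect to the twisted ones are then computed. Finally,
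the twisted estimate is identified with the standard estimate times the
product of these derivatives. In \cite{alaluhtala}, optimality is proved by
expanding and rearranging the estimate a second time.

Our aim is to prove the two theorems directly. The contributions, and their
relation to earlier work, are as follows.

\subsubsection{A one-step identity}
We use one elementary fact. If $P$ is a probability measure, $D>0$ is
integrable and $\widetilde P$ is proportional to $D\cdot P$, then for any
$H\geq0$,
\begin{equation}\label{eq:lahiri}
\widetilde P[H/D]=P[H]/P[D],
\end{equation}
where square brackets denote expectation. This is the device of Lahiri
\cite{lahiri} and Midzuno \cite{midzuno}, also known as the Midzuno--Sen
scheme: a ratio estimator becomes unbiased when the sample is drawn with
probability proportional to its denominator. It appears for self-normalized
importance sampling in \cite[Theorem~2]{cardoso}, and there is a related
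invariance property of conditional resampling in
\cite[Proposition~4]{finke2026}. Our observation is that each update of the
twisted filter is exactly such an estimator; see \eqref{eq:ratio}.

\subsubsection{Proofs}
Unbiasedness then follows by a forward induction on the weighted particle
measure. For standard filters this kind of induction is classical
\cite[Section~7.4]{delmoral}; see also the elementary proof in \cite{pitt}
and the proper weighting arguments in \cite{naesseth}. The identity lets it
run on the twisted filter itself. We therefore need no preliminary theorem
about the standard filter, no product of Radon--Nikodym derivatives, and no
expansion of the estimate over time. Nor do we need an extended target
distribution of the type used in \cite{andrieu,finke2015}. Optimality is the
case $H=D$ of the same identity. It rests on the usual backward recursion for
the likelihood, as do the proof in \cite{alaluhtala} and the zero-variance
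result for twisted \emph{models} in \cite[Proposition~2]{guarniero}.

Sections~\ref{sec:problem} and \ref{sec:pf} define the model and the standard
filter. Section~\ref{sec:twisted} describes the twisted filter, derives the
identity and states the theorems. Section~\ref{sec:conclusion} concludes, and
the two proofs are in the appendices. They do not invoke any of the cited
results.

\section{Problem formulation}\label{sec:problem}

Let $(X_k)_{k\geq0}$ be a Markov chain on $\mathbb{X}$ with initial density
$\mu_0$ and transition densities $f_k$. It is observed through conditionally
independent measurements with densities $g_k(\cdot\,|\,X_k)$. The observed
values $y_0,y_1,\ldots$ are fixed throughout, and all functions are
measurable. We write $x_{0:k}=(x_0,\ldots,x_k)$, let $x_{0:-1}$ be the empty
path $\varnothing$, and read $f_0(x_0\,|\,x_{-1})$ as $\mu_0(x_0)$. Then
\begin{equation}\label{eq:joint}
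p(y_{0:k},x_{0:k})=\prod_{j=0}^k f_j(x_j\,|\,x_{j-1})\,g_j(y_j\,|\,x_j),
\end{equation}
and the quantity to be estimated is
$p(y_{0:k})=\int p(y_{0:k},x_{0:k})\,dx_{0:k}$.

\section{Particle filtering}\label{sec:pf}

\subsection{The standard filter}

As in \cite{alaluhtala}, we take proposal densities
$q_k(x_k\,|\,x_{0:k-1})$ whose weight functions $w_k$, defined by
\begin{equation}\label{eq:weights}
w_k(x_{0:k})\,q_k(x_k\,|\,x_{0:k-1})
=f_k(x_k\,|\,x_{k-1})\,g_k(y_k\,|\,x_k),
\end{equation}
have values in $(0,\infty)$.

At time $k$ there are $n\geq1$ particles $\xi_k=(\xi_k^i)_{i=1}^n$, with
ancestral lines $\sL_k^i\in\mathbb{X}^{k+1}$ and weights
$W_k^i=w_k(\sL_k^i)$. Resampling draws $U_k$ from the uniform distribution
$\cU$ on $[0,1]^m$ and applies a fixed map
$r\colon[0,1]^m\times\mathbb{R}_+^n\to\{1,\ldots,n\}^n$. With
$r_k^i(u):=r^i(u,W_k)$, the lines grow according to
\begin{equation}\label{eq:lines}
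\sL_k^i=\bigl(\sL_{k-1}^{r_{k-1}^i(U_{k-1})},\,\xi_k^i\bigr).
\end{equation}
The history is $\sF_k=(\xi_0,U_0,\xi_1,\ldots,U_{k-1},\xi_k)$.

So that time $0$ needs no separate treatment, we start at time $-1$ with an
empty history, $\sL_{-1}^i=\varnothing$ and $w_{-1}=1$. Resampling empty
paths has no effect, and the dummy variable $U_{-1}$ is discarded.

For $h\colon\mathbb{X}^{k+1}\to[0,\infty]$, put
\begin{align*}
N_k(h)&:=\sum_{i=1}^n h(\sL_k^i),\\
(Q_kh)(x_{0:k-1})&:=\int h(x_{0:k})\,q_k(dx_k\,|\,x_{0:k-1}).
\end{align*}
For $k\geq0$, given $\sF_{k-1}$, the standard filter draws
$(\xi_k,U_{k-1})$ from
\begin{equation}\label{eq:M}
\bM_k(d\xi_k,du)=\cU(du)\prod_{i=1}^n
q_k\bigl(d\xi_k^i\,\big|\,\sL_{k-1}^{r_{k-1}^i(u)}\bigr)
\end{equation}
and sets $Z_k=Z_{k-1}N_k(w_k)/n$, where $Z_{-1}=1$. We denote expectation
for this filter by $\mathbb{E}$.

\subsection{Resampling}

The only condition on $r$ is \cite[Assumption~1]{alaluhtala}, which we state
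with its conditional expectation written as an integral.

\begin{assumption}\label{ass:resampling}
For each $k\geq0$ and bounded $h\geq0$, almost surely under the standard
filter,
\begin{equation}\label{eq:resampling}
\int\frac1n\sum_{i=1}^n h\bigl(\sL_k^{r_k^i(u)}\bigr)\,\cU(du)
=\frac{N_k(w_kh)}{N_k(w_k)}.
\end{equation}
\end{assumption}

At $k=-1$, \eqref{eq:resampling} is automatic, since both sides equal
$h(\varnothing)$. For multinomial and systematic resampling, the expected
number of offspring of a particle is proportional to its weight \cite{douc},
so \eqref{eq:resampling} holds for every history and every $h\geq0$.

\section{Twisted particle filters}\label{sec:twisted}

A twisting function is a map $\psi_k\colon\mathbb{X}^{k+1}\to(0,\infty)$
with $Q_k\psi_k<\infty$. This includes the bounded functions considered in
\cite{alaluhtala}. As there, $\psi_k$ may also depend on $\sF_{k-1}$ and on
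any of the measurements. The twisted filter replaces $\bM_k$ with the
probability measure
\begin{equation}\label{eq:Mt}
\tM_k(d\xi_k,du)\propto N_k(\psi_k)\,\bM_k(d\xi_k,du),
\end{equation}
where $N_k(\psi_k)$ is a function of $(\xi_k,u)$ through \eqref{eq:lines}.
We denote expectation for this filter by $\tE$.

\begin{remark}\label{rem:null}
Although Assumption~\ref{ass:resampling} allows an exceptional null set,
\eqref{eq:resampling} holds almost surely under either filter for any
$h\geq0$, even one depending on $\sF_k$. Indeed, under the standard filter it
holds for indicators of rectangles in (history, path), and so for all such
$h$ by the monotone class theorem and monotone convergence. Null sets of
histories stay null under the twisted filter because $\tM_k\ll\bM_k$.
\end{remark}

To describe the sampling procedure, define, for $1\leq s\leq n$,
\begin{gather*}
v_k^s(u):=(Q_k\psi_k)\bigl(\sL_{k-1}^{r_{k-1}^s(u)}\bigr),\qquad
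b_k^s:=\int v_k^s(u)\,\cU(du),\\
\widetilde q_k(dx_k\,|\,x_{0:k-1})
:=\frac{\psi_k(x_{0:k})\,q_k(dx_k\,|\,x_{0:k-1})}{(Q_k\psi_k)(x_{0:k-1})}.
\end{gather*}
Each $v_k^s$ takes at most $n$ values, all in $(0,\infty)$, so
$0<b_k^s<\infty$. The likelihood estimate starts from $\tZ_{-1}=1$ and is
updated by
\begin{equation}\label{eq:Zt}
\tZ_k=\tZ_{k-1}\,\frac{N_k(w_k)}{N_{k-1}(w_{k-1})}\,
\frac{N_{k-1}(w_{k-1}\,Q_k\psi_k)}{N_k(\psi_k)}.
\end{equation}
Every factor here is positive and finite.

\begin{algorithm}[t]
\caption{Twisted particle filter of \cite{alaluhtala}}\label{alg:twisted}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State Draw $S_k=s$ with probability $b_k^s/\sum_j b_k^j$
\State Draw $U_{k-1}$ from $v_k^{S_k}(u)\,\cU(du)/b_k^{S_k}$
\State Put $A^i=r_{k-1}^i(U_{k-1})$ for $1\leq i\leq n$
\State Draw $\xi_k^i$ from $\widetilde q_k(\cdot\,|\,\sL_{k-1}^{A^i})$ for
$i=S_k$
\State Draw $\xi_k^i$ from $q_k(\cdot\,|\,\sL_{k-1}^{A^i})$ for
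$i\neq S_k$, independently
\State Compute the lines by \eqref{eq:lines} and $\tZ_k$ by \eqref{eq:Zt}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:twisted} is Algorithm~3 of \cite{alaluhtala} in our
notation. The sum of twisted weights $\sum_i\widetilde W_{k-1}^i$ used there
is $N_{k-1}(w_{k-1}Q_k\psi_k)$. At $k=0$ every $v_0^s$ equals the constant
$\int\psi_0\,dq_0$, so $S_0$ is uniform and
$\tZ_0=N_0(w_0)\int\psi_0\,dq_0/N_0(\psi_0)$, which is the initialization
used there.

Now share the mass $\tZ_k$ among the ancestral lines in proportion to their
weights:
\[
\Gamma_k(\varphi):=\tZ_k\,\frac{N_k(w_k\varphi)}{N_k(w_k)},
\qquad k\geq-1,\quad\varphi\geq0.
\]
Thus $\Gamma_k(1)=\tZ_k$ and $\Gamma_{-1}(\varphi)=\varphi(\varnothing)$.
Multiplying \eqref{eq:Zt} by $N_k(w_k\varphi)/N_k(w_k)$ gives the identity
on which both proofs rest:
\begin{equation}\label{eq:ratio}
\boxed{\;\Gamma_k(\varphi)
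=\Gamma_{k-1}(Q_k\psi_k)\,\frac{N_k(w_k\varphi)}{N_k(\psi_k)}.\;}
\end{equation}
This is a ratio estimator. The first factor is known before step $k$ is
taken, and the denominator is the very quantity by which \eqref{eq:Mt}
re-weights that step.

The first theorem contains \cite[Theorem~1]{alaluhtala}. We state it with a
test function $\varphi$, which is what carries the induction in
Appendix~\ref{app:unbiased}.

\begin{theorem}\label{thm:unbiased}
For each $k\geq0$, given the past, Algorithm~\ref{alg:twisted} draws
$(\xi_k,U_{k-1})$ from $\tM_k$. Under Assumption~\ref{ass:resampling}, every
non-random $\varphi\colon\mathbb{X}^{k+1}\to[0,\infty]$ satisfies
\begin{equation}\label{eq:unbiased}
\tE[\Gamma_k(\varphi)]
=\int\varphi(x_{0:k})\,p(y_{0:k},x_{0:k})\,dx_{0:k}.
\end{equation}
In particular, $\tE[\tZ_k]=\mathbb{E}[Z_k]=p(y_{0:k})$.
\end{theorem}

The second is \cite[Theorem~2]{alaluhtala}. It does not need
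Assumption~\ref{ass:resampling}, and is proved in
Appendix~\ref{app:optimal}.

\begin{theorem}\label{thm:optimal}
Fix $t\geq0$ and suppose that the twisting functions are
\begin{equation}\label{eq:optimal}
\psi_k(x_{0:k})
=\frac{f_k(x_k\,|\,x_{k-1})\,p(y_{k:t}\,|\,x_k)}{q_k(x_k\,|\,x_{0:k-1})},
\quad 0\leq k\leq t.
\end{equation}
Then $\tZ_t=p(y_{0:t})$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Unbiasedness and optimality of the twisted particle filter both follow from
\eqref{eq:ratio}, the first by taking a conditional expectation and the second
by making the ratio equal to one. Resampling enters the unbiasedness argument
only through the first-moment formula \eqref{eq:mean} below. The proof in
\cite{alaluhtala} makes this calculation twice, once for the standard filter
and once to normalize the twisted law, and then joins the two by a change of
measure over the whole run. In the ratio form the two calculations are the
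numerator and denominator of one fraction, and that joining step is no longer
needed.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:unbiased}}\label{app:unbiased}

Fix $k\geq0$ and condition on the past. Multiplying the distributions in
Algorithm~\ref{alg:twisted}, the joint law of $(S_k,U_{k-1},\xi_k)$ is
\[
\frac{b_k^s}{\sum_j b_k^j}\cdot\frac{v_k^s(u)}{b_k^s}\cdot
\frac{\psi_k(\sL_k^s)}{v_k^s(u)}\;\bM_k(d\xi_k,du).
\]
Cancelling and summing over $s$ leaves $N_k(\psi_k)\bM_k/\sum_j b_k^j$,
which is $\tM_k$. This proves the first claim.

For $h\geq0$, integrate out $\xi_k$ in \eqref{eq:M} and apply
\eqref{eq:resampling} at time $k-1$ to $Q_kh$ (see Remark~\ref{rem:null}):
\begin{align}
\bM_k[N_k(h)]
&=\int\sum_{i=1}^n(Q_kh)\bigl(\sL_{k-1}^{r_{k-1}^i(u)}\bigr)\,\cU(du)
\nonumber\\
&=\frac{n}{\tZ_{k-1}}\,\Gamma_{k-1}(Q_kh).\label{eq:mean}
\end{align}
By \eqref{eq:ratio} and \eqref{eq:Mt}, and then by \eqref{eq:mean} in both
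numerator and denominator,
\begin{align*}
\tE[\Gamma_k(\varphi)\,|\,\sF_{k-1}]
&=\Gamma_{k-1}(Q_k\psi_k)\,
\frac{\bM_k[N_k(w_k\varphi)]}{\bM_k[N_k(\psi_k)]}\\
&=\Gamma_{k-1}\bigl(Q_k(w_k\varphi)\bigr).
\end{align*}
By \eqref{eq:weights}, $Q_k(w_k\varphi)$ is the non-random function
\[
x_{0:k-1}\mapsto
\int\varphi(x_{0:k})\,f_k(x_k\,|\,x_{k-1})\,g_k(y_k\,|\,x_k)\,dx_k.
\]
Taking expectations and applying \eqref{eq:unbiased} at time $k-1$ to this
function gives \eqref{eq:unbiased} at time $k$, by \eqref{eq:joint} and
Tonelli's theorem. At time $-1$ both sides of \eqref{eq:unbiased} are
$\varphi(\varnothing)$, so it holds for all $k$ by induction.

The choice $\varphi=1$ gives $\tE[\tZ_k]=p(y_{0:k})$. If every twisting
function is $1$, then $\tM_k=\bM_k$ and \eqref{eq:Zt} is the recursion for
$Z_k$. Hence also $\mathbb{E}[Z_k]=p(y_{0:k})$. \qed

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}

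Let $\beta_k(x_{0:k})=p(y_{k+1:t}\,|\,x_k)$ for $0\leq k<t$, with
$\beta_t=1$ and $\beta_{-1}=p(y_{0:t})$. Since
$p(y_{k:t}\,|\,x_k)=g_k(y_k\,|\,x_k)\,\beta_k(x_{0:k})$, the functions
\eqref{eq:optimal} are $\psi_k=w_k\beta_k$. Integrating \eqref{eq:optimal}
against $q_k$ gives $Q_k\psi_k=\beta_{k-1}$. With $\varphi=\beta_k$,
identity \eqref{eq:ratio} therefore reads
$\Gamma_k(\beta_k)=\Gamma_{k-1}(\beta_{k-1})$ for $0\leq k\leq t$. Thus
$\tZ_t=\Gamma_t(\beta_t)=\Gamma_{-1}(\beta_{-1})=p(y_{0:t})$. \qed

\end{document}
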